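# Nearly Linear Batch Queries and Optimal Adaptive Queries for Inferring Node Functions of Graph Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a dynamical system on a known graph with $n$ nodes and maximum degree $\Delta$. A query specifies a configuration and returns its successor. Adiga et al. (2022) showed that inferring all symmetric node functions from one batch requires $\Delta+2$ queries, and that $O(\Delta(\log\Delta)^{2.5})$ suffice. Independent sampling cannot do better than order $\Delta\log\Delta$, even for one node. We show that $O(\Delta(\log\log n)^{O(1)})$ queries suffice for every regular or nearly regular graph. The construction arranges for the scores missed by most queries to be predictable, and directs a few further queries to them. We also determine the worst-case cost of inferring thresholds adaptively, with no regularity assumption. For graphs of degeneracy $a$ it is $\Theta(a\log(2\Delta/a))$. In particular, $O(\Delta)$ adaptive queries always suffice.

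**Keywords:** graph dynamical systems, symmetric and threshold functions, complete query sets, randomized encodings, degeneracy

## 1. Introduction

### 1.1 Active querying of networked systems

In threshold models of social contagion (Granovetter, 1978), an agent acts when enough of its neighbors do. A **symmetric** function allows any dependence on the number of active neighbors. Adiga et al. (2022) asked how many experiments are needed to infer these functions when each experiment sets all states and observes one step. Under the **batch** mode, the experiments are fixed in advance. Under the **adaptive** mode, they may depend on earlier responses.

### 1.2 Motivation

Every query reaches all nodes, but overlapping neighborhoods prevent us from choosing their inputs independently. The basic question is how much this overlap costs. A batch must show each node every possible number of active inputs. This resembles coupon collecting, which suggests an overhead of $\log\Delta$. We show that the overhead can be exponentially smaller, for example on every regular graph with $\Delta=n^{\Omega(1)}$.

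### 1.3 Summary of Results

**(a) Nearly linear query sets under the batch mode.** If every degree is at least $\Delta-\Delta^{0.8}$, then $O(\Delta(\log\log n)^{O(1)})$ queries determine all symmetric functions (Theorem 5). This covers all regular graphs and, with high probability, $G(n,p)$ for $np\ge(\log n)^2$. The result is existential, and we do not obtain it for arbitrary degree sequences.

**(b) Optimal bounds under the adaptive mode.** On any graph of degeneracy $a$, an efficient algorithm finds all thresholds with $O(a\log(2\Delta/a))$ queries (Theorem 12). This is optimal for every pair $1\le a\le\Delta$ (Proposition 4). It gives $O(\log\Delta)$ queries for trees and planar graphs. For scale-free graphs with exponent $\gamma>1$, it gives $O(n^{1/\gamma}\log n)$, improving the bound $O((n\log n)^{2/(\gamma+1)})$ of Adiga et al.

### 1.4 Related Work

We know of no published improvement on the bounds of Adiga et al. (2022). Choi (2026) studies noisy threshold recovery where each intervention addresses one node. Chistikov et al. (2026) study learning the network from random examples. Bisecting families (Balachandran et al., 2016) realize one intersection size for each set, whereas we need all sizes.

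Our proofs borrow three ideas. The first is the randomized encoding of branching programs by Ishai and Kushilevitz (2002). The second, familiar from random walks on groups (Kaimanovich and Vershik, 1983), is that a small entropy increment implies approximate translation invariance. The third is a matrix partition lemma of Ball; see Alon (2006) and Girão et al. (2017). We prove the forms that we need.

### 1.5 Organization

Section 2 gives the model and sampling tools, and Section 3 gives the lower bound. Sections 4 and 5 treat the batch and adaptive modes and can be read independently. Section 6 lists open problems.

## 2. Query Model and Preliminaries

### 2.1 Formal Definitions

Let $G(V,E)$ have $n$ nodes and maximum degree $\Delta\ge1$, and put $d=\Delta+1$. A **neighborhood** is a closed neighborhood $N[v]$. A **query** is the set $q\subseteq V$ of nodes in state 1. Its **score** on a set $e$ is $|q\cap e|$.

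The response of a node $v$ is a function of the score on $N[v]$. A **threshold** node responds with 1 exactly when this score is at least $\tau_v\in\{0,\dots,|N[v]|+1\}$. A query set is **complete** if it gives every neighborhood every possible score. Such a set determines all symmetric functions.

The **degeneracy** $a$ is the least integer for which $V$ has an ordering in which every node has at most $a$ later neighbors.

We use the Local Lemma in the following form. Suppose that events are determined by independent variables, and that each has probability at most $p$ and shares variables with at most $D$ others. If $3p(D+1)\le1$, all the events can be avoided. In our applications this takes expected polynomial time (Moser and Tardos, 2010).

### 2.2 Demands and Random Queries

A **demand** is a pair $(e,I)$, where $e\subseteq V$, $|e|\le d$, and $I\subseteq\{0,\dots,|e|\}$ is a nonempty interval. A query **meets** it if its score on $e$ lies in $I$. The **load** of a family of demands is the largest number of its sets containing one node, counted with multiplicity.

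For a distribution $\nu$ on $[0,1]$, the **mass** of $(e,I)$ is $\int\Pr(\mathrm{Bin}(|e|,p)\in I)\,d\nu(p)$. Let $\nu_L$ be the average of the uniform distributions on $[0,2^{-i}]$ for $0\le i\le L$.

**Lemma 1** *A score $j$ on a set of size $s$ has mass $1/(s+1)$ under the uniform distribution. Under $\nu_L$, its mass is at least*
$$\frac1{8(L+1)\max\{j+1,\;2^{-L}(s+1)\}}.$$

**Proof:** The function $(s+1)\Pr(\mathrm{Bin}(s,p)=j)$ is a beta density in $p$ with mean $(j+1)/(s+2)$. This gives the first claim. Take the least $b\in\{1,\frac12,\dots,2^{-L}\}$ with $b\ge2(j+1)/(s+1)$, or $b=1$ if there is none. By Markov's inequality, the mass under the uniform distribution on $[0,b]$ is at least $1/(2b(s+1))$. Finally, $b(s+1)\le4\max\{j+1,2^{-L}(s+1)\}$. ■

A **$T$-sample** from $\nu$ consists of $T$ independent queries. The $t$-th contains each node independently with probability equal to the $t/T$ quantile of $\nu$.

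**Lemma 2** *Consider a family of demands with load $d^{O(1)}$.*

*(a) For a demand of mass $\mu$, the probabilities that the queries of a $T$-sample meet it sum to at least $T\mu-1$.*

*(b) If all masses are at least $1/K$, then $O(K\log d)$ queries meet the family.*

*(c) Suppose that one query $q$ scores within $R\ge1$ of the interval of every demand. Then $O(R\log^2d)$ queries meet the family.*

**Proof:** The probability of meeting a demand is a difference of two nondecreasing functions of $p$ with values in $[0,1]$. For each of them, the sum over the quantiles exceeds $T$ times the integral by between 0 and 1. This proves (a). A demand is therefore missed with probability at most $\exp(1-T\mu)$, and the Local Lemma gives (b).

For (c), a target $j\ge|q\cap e|$ asks for a score of at most $R$ on $e\setminus q$. Apply (b) and Lemma 1 with $L=\lceil\log_2(d+1)\rceil$, and add $q$ to the resulting queries. Smaller targets are symmetric. ■

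The uniform distribution gives the following baseline.

**Corollary 3** *Every graph has a complete query set of size $O(d\log d)$, which can be found in expected polynomial time.* ■

## 3. A Lower Bound on the Number of Queries

A complete query set needs $\Delta+2$ queries, since some neighborhood has that many scores. For the adaptive mode we have the following bound.

**Proposition 4** *For $1\le a\le\Delta$, inferring the thresholds of $K_{a,\Delta}$ requires $\Omega(a\log(2\Delta/a))$ adaptive queries.*

**Proof:** Put $g=\lceil a/2\rceil$ and $m=\lfloor(\Delta+2)/g\rfloor\ge\max\{2,\lfloor\Delta/a\rfloor\}$. Choose $g$ nodes on the side of size $a$. Restrict the threshold of the $i$-th to $[(i-1)m,\,im-1]$, and fix all other thresholds.

A chosen node's response is known in advance unless its score lies in its own range. The scores of the chosen nodes differ by at most one, so each query has at most four possible responses. There are $m^g$ systems to distinguish. ■

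## 4. Querying Under the Batch Mode: Nearly Linear Complete Query Sets

**Theorem 5** *There is an absolute constant $C$ such that every graph with $n\ge16$ nodes and all degrees in $[\Delta-\Delta^{0.8},\Delta]$ has a complete query set of size $O(\Delta(\log\log n)^C)$.*

**Overview:** A random increasing chain of queries leaves short gaps in the scores. A small structure, called a ladder, fills these gaps for some neighborhoods. We divide the chain into cells and attach a few ladders to each cell. A neighborhood then misses scores only in cells whose ladders all fail for it.

We assign the ladders so that a random weighted count of a neighborhood's nodes points to its own failed cells unusually often (Section 4.2). An entropy argument realizes such weighted counts by ordinary queries (Section 4.3). We can then afford to try every ladder in the failed cells (Section 4.4). Iterating removes the exceptions (Section 4.5).

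**Conventions:** We may assume that $n$ is large. Put
$$\Lambda=\lceil\ln n\rceil,\qquad k=\lceil\ln\Lambda\rceil,\qquad g=\Lambda^2,\qquad \alpha=k^{-3}.$$
Section 4.2 defines an integer $P=\exp(k^{O(1)})$. It depends only on $n$ and exceeds every fixed power of $\Lambda$. If $d<P^{200}$, Corollary 3 proves the theorem, so assume that $d\ge P^{200}$. "With high probability" means with probability $1-O(n^{-2})$.

### 4.1 Ladders

Let $r=O(k)$ be the least positive integer with $2^r\ge2g(r+1)$. A **ladder** is a sequence of node sets $U_0,\dots,U_r$, called its **rungs**. A **combination** is a union of some of its rungs. There are $2^{r+1}=O(kg)$ combinations.

Define $I_c=[1-2^{-41},1+2^{-41}]$ for $c\le40$, and $I_c=[\frac1{c+1},\frac1c]$ for $c>40$. For a neighborhood $e$, put $\zeta_c=|U_c\cap e|/2^c$. The ladder is **good** for $e$ if $\zeta_c\in I_c$ for all $c$, and **bad** otherwise. It is **central** for $e$ if each $\zeta_c$ lies in the middle half of $I_c$.

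To draw a **random ladder on** $Y\subseteq V$, choose $z\in[d/\Lambda^7,d]$ with $\ln z$ uniform. Put each node of $Y$ into each $U_c$ independently with probability $2^c\,\mathrm{mid}(I_c)/z$, where $\mathrm{mid}$ denotes the midpoint.

**Lemma 6**

*(a) If a ladder is good for $e$ and its rungs are disjoint within $e$, its combinations give $e$ every score in $[0,2g]$.*

*(b) If $|Y\cap e|\ge d/\Lambda^6$, a random ladder on $Y$ is central for $e$ with probability at least $\alpha$.*

*(c) Every ladder has a randomized test of the following form. It draws subsets of the rungs, independently of $e$, and applies a branching program of size $k^{O(1)}$ to the parities of their intersections with $e$. It accepts if the ladder is central and rejects if the ladder is bad, each with probability at least $1-\alpha/8$.*

**Proof:** (a) The numbers $Z_c=|U_c\cap e|$ satisfy $Z_0=1$ and $Z_{c+1}\le2Z_c$. By induction, $Z_c\le1+\sum_{i<c}Z_i$. Hence their subset sums form an interval, and $Z_r\ge2g$.

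(b) With probability $\Omega(k^{-2})$, we have $z\le|Y\cap e|\le(1+\frac1{100r})z$. Fix such a $z$. The rungs are now independent. For each $c\le40$, we have $Z_c=2^c$ with probability $\Omega(1)$.

For $c>40$, the mean of $\zeta_c$ is within $|I_c|/50$ of the midpoint, and its variance is at most $2^{-c}$. By Chebyshev's inequality, it leaves the middle half with probability at most $25c^2(c+1)^22^{-c}$. These bounds sum to less than $1/2$. The ladder is thus central with probability $\Omega(k^{-2})\ge\alpha$.

(c) For each $c$, draw $r^5$ independent subsets of $U_c$, keeping each node with probability $(1-\exp(-2^{-c}))/2$. Each has odd intersection with $e$ with probability $f(\zeta_c)$, where $f(\zeta)=(1-\exp(-\zeta))/2$. Accept if, for every $c$, the fraction of odd intersections lies in the image under $f$ of the middle three quarters of $I_c$.

The function $f$ is increasing and has slope at least $1/15$ on $[0,2]$. An error therefore requires a sampling deviation of $\Omega(r^{-2})$. By Hoeffding's inequality, this has probability $(r+1)\exp(-\Omega(r))\le\alpha/8$. The program needs only a counter. ■

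### 4.2 Making the Failed Cells Predictable

**Lemma 7 (Ishai and Kushilevitz)** *For each $b$, there is a map $\mathrm{dec}:\mathbb F_2^{b(b+1)/2}\to\mathbb F_2$, with fibers of equal size, that has the following property. If $\varphi$ is computed by a branching program with at most $b+1$ nodes, there is a random affine map $\pi$ such that, for every input $y$, the vector $\pi(y)$ is uniform on $\mathrm{dec}^{-1}(\varphi(y))$.*

**Proof:** Identify the domain of $\mathrm{dec}$ with the $b\times b$ matrices having ones on the subdiagonal and zeros below it. Let $\mathrm{dec}$ be the determinant. Changing the top right entry changes the determinant, so the fibers have equal size.

Pairs of upper unitriangular matrices act on this set by left and right multiplication. Using the subdiagonal as pivots, we can clear every entry above it except the top right one. The orbits are therefore exactly the two fibers.

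Pad the program with isolated nodes and number its nodes $0,\dots,b$ topologically, with start $0$ and accepting node $b$. Form a matrix $A(y)$ with rows $0,\dots,b-1$ and columns $1,\dots,b$. Its entry $(i,j)$ is 0 if $j<i$ and 1 if $j=i$. If $j>i$, it indicates whether input $y$ leads from node $i$ directly to node $j$.

The matrix $A(y)$ is affine in $y$. Its determinant counts accepting paths, so it equals $\varphi(y)$. Take $\pi(y)=RA(y)R'$ with $R,R'$ independent and uniform upper unitriangular matrices. ■

Let $m\in[\Lambda^2,2\Lambda^2)$ be a power of two. Consider $m$ ladders, and let $U$ be the union of all their rungs. A **cell** is an integer in $[0,P)$. A **jump** consists of an integer $j_0$ with $|j_0|\le2P$ and integer weights $w_u\in[0,P)$ for $u\in U$.

**Lemma 8** *For a suitable $P=\exp(k^{O(1)})$, we can assign at most $k^5$ ladders to each cell, and choose a distribution on jumps, with the following property. Let $e$ be any neighborhood with $|U\cap e|\le\Lambda^{13}$ and at least $\alpha m/2$ central ladders. Let $j$ be any cell whose ladders are all bad for $e$. Then, for any signs $\varepsilon_u\in\{\pm1\}$,*
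$$\Pr\Big(j_0+\sum_{u\in U\cap e}\varepsilon_uw_u=j\Big)\ge\frac{\Lambda^{10}}P.\tag{1}$$

**Proof:** Choose ladder indices $i,i'$ independently and uniformly, and test ladder $i$ using Lemma 6(c). Output $i$ if the test rejects, and $i'$ otherwise. Each particular index that is bad for $e$ is output with probability at least
$$\frac{(1-\alpha/8)(1+\alpha/2)}m\ge\frac{1+\alpha/4}m.$$
Repeat this independently $k^5$ times to obtain a tuple of indices.

Once the random choices are fixed, each of the $k^5\log_2m$ bits of the tuple is computed by a branching program of size $k^{O(1)}$. Its inputs are linear over $\mathbb F_2$ in the indicator vector of $U\cap e$. Encode each bit independently by Lemma 7, using a common $b$. The result is a **code** in $\mathbb F_2^N$, where $k^5\le N=k^{O(1)}$. Its coordinates have the form
$$c_t+\sum_{u\in U\cap e}w_{t,u}\pmod 2\qquad(0\le t<N),$$
with random coefficients $c_t,w_{t,u}\in\{0,1\}$ that do not depend on $e$.

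Given the tuple, the code is uniform among the $2^N/m^{k^5}$ vectors that decode to it. Hence each vector that decodes to only bad indices occurs with probability at least
$$2^{-N}(1+\alpha/4)^{k^5}\ge3\Lambda^{10}2^{-N}.$$

Put $M=\Lambda^{13}$, $B=2MN$ and $P=B^N$. Assign to each cell the tuple decoded from the parities of its $N$ digits in base $B$. Define the jump by
$$w_u=\sum_tB^tw_{t,u},\qquad j_0=\sum_tB^to_t,$$
where each $o_t$ is independently uniform among the $B/2+M$ integers of parity $c_t$ in $[-M,B+M)$.

Suppose that the code equals the vector of digit parities of $j$. For each $t$, exactly one allowed $o_t$ makes $o_t+\sum_{u\in U\cap e}\varepsilon_uw_{t,u}$ equal to digit $t$ of $j$. The probability in (1) is therefore at least $3\Lambda^{10}(B+2M)^{-N}\ge\Lambda^{10}/P$. ■

### 4.3 Simulating Weights

A node contributes at most one to a score, so a jump cannot be used directly. We let other nodes imitate it.

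Let $F$ be a family of neighborhoods, and let $\mathbf a_u\in\{0,1\}^F$ record which members contain $u$. For $S\subseteq V$, put $Y_S=\sum_{u\in x}\mathbf a_u$, where $x$ is a uniform subset of $S$. Let $\theta_F(S,u)$ be the total variation distance between $Y_S$ and $Y_S+\mathbf a_u$.

**Lemma 9**

*(a) If $S$ contains each node independently with probability $\beta$, then*
$$\sum_{u\in V}\mathbb E\,\theta_F(S,u)^2\le\frac{2|F|\ln(d+1)}\beta.$$

*(b) For any $S,T\subseteq V$, there is a map $(x,\varepsilon)\mapsto x'\subseteq S$ with the following property. If $x\subseteq S$ and $\varepsilon\in\{\pm1\}^V$ are uniform and independent, then each $e\in F$ satisfies*
$$|x'\cap e|=|x\cap e|+\sum_{u\in T\cap e}\varepsilon_u,$$
*except with probability at most $\sum_{u\in T\cap e}\theta_F(S,u)$.*

**Proof:** (a) Let $\xi$ be an independent fair bit, and measure information in nats. For fixed $S$, independence of the bits of $x$ gives
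$$\sum_{u\in S}I(\xi;\,Y_{S\setminus\{u\}}+\xi\mathbf a_u)\le I(x;Y_S)\le|F|\ln(d+1).$$
The event $u\in S$ is independent of $S\setminus\{u\}$. Adding an independent summand cannot increase the information about $\xi$. Taking expectations thus gives
$$\beta\sum_u\mathbb E\,I(\xi;Y_S+\xi\mathbf a_u)\le|F|\ln(d+1).$$
By Pinsker's inequality, $I(\xi;Y_S+\xi\mathbf a_u)\ge\theta_F(S,u)^2/2$.

(b) Put $\xi_u=(1+\varepsilon_u)/2$. For each $u$, match as many pairs $(x,\xi_u=1)$ as possible with pairs $(x',\xi_u=0)$ satisfying $\sum_{v\in x'}\mathbf a_v=\sum_{v\in x}\mathbf a_v+\mathbf a_u$. The unmatched fraction is $\theta_F(S,u)$.

Swapping matched pairs defines a bijection on the states $(x,\xi)$. It leaves all other bits of $\xi$ unchanged and preserves $\sum_{v\in x}\mathbf a_v+\sum_v\xi_v\mathbf a_v$. Apply these bijections for $u\in T$ in a fixed order, and let $x'$ be the final subset.

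The state remains uniform throughout, so step $u$ fails to flip $\xi_u$ with probability $\theta_F(S,u)$. If all steps for $u\in T\cap e$ succeed, coordinate $e$ of the preserved vector gives the identity. ■

### 4.4 One Stage of the Construction

Put $H=\lceil d^{0.9}\rceil$. A **segment** is an interval $J_\sigma=[\sigma H,(\sigma+1)H)$, with $\sigma$ an integer, that intersects $[d/\Lambda,d/2]$. A query set **handles** $e$ on a segment if it gives $e$ every score in that segment.

**Lemma 10** *Fix a segment $J_\sigma$.*

*(a) There is a random query set of size $Hk^{O(1)}$ that fails to handle any given neighborhood with probability at most $P^{-101}$.*

*(b) Let $P^{100}\le s\le d$, let $R$ be a family of neighborhoods, and let $W\subseteq V$. Suppose that each node outside $W$ lies in at most $d/s$ members of $R$, and that each member has at least $d/\Lambda^3$ nodes outside $W$. Then there is a random query set of size $Hk^{O(1)}$ that fails to handle any given $e\in R$ with probability at most $s^{-1/5}$.*

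**Proof:** For (a), take $W=\emptyset$. Put $\ell=Pg$, $h=P\ell$ and $\beta=1/(h\Lambda^2)$.

**Layout.** Independently give each node at most one of the following roles:

- membership in $V_0$, with probability $\Lambda^{-2}$;
- membership in $V_c$, with probability $\beta$ for each $1\le c\le h$;
- the label $t$, with probability $1/d$ for each integer $1\le t\le0.9d$.

Let $X(t)$ be the set of nodes with label at most $t$. Choose a uniform subset $x$ of $V_1\cup\dots\cup V_h$ and uniform signs $\varepsilon\in\{\pm1\}^V$. Draw $m$ independent random ladders on $V_0\setminus W$, with union $U$.

Fix $e$, and write $S(t)=|X(t)\cap e|$. Since $|e|\ge d-d^{0.8}$ and $d\ge P^{200}$, Chernoff bounds give the following with high probability, for all $t,t'$ in range:

(i) $S(t+g)-S(t)\le2g$;

(ii) $|S(t')-S(t)-(t'-t)|\le\ell$ whenever $|t'-t|\le5h$;

(iii) $|x\cap e|+S(t)$ is within $H/2$ of $t+d/(2\Lambda^2)$;

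(iv) $|(V_0\setminus W)\cap e|\ge d/\Lambda^6$.

Given the roles and the parameters $z$, the expected number of rungs containing any one node is at most $\Lambda^{12}/d$. Thus all rungs are disjoint within $e$, except with probability $\Lambda^{24}/d$. With high probability, $|U\cap e|\le\Lambda^{13}$ and, by Lemma 6(b), at least $\alpha m/2$ ladders are central. We argue on these events and add their failure probabilities at the end.

Let $\mathcal T$ consist of the multiples of $g$ within $2H$ of $\sigma H-d/(2\Lambda^2)$. By (i) and (iii), each score $y\in J_\sigma$ has some $t\in\mathcal T$ with
$$0\le y-|x\cap e|-S(t)\le2g.\tag{2}$$

**Part (a).** For each $t\in\mathcal T$, query $x\cup X(t)\cup Z$ for every combination $Z$ of each of the first $\lceil102k^3\ln P\rceil$ ladders. By (2) and Lemma 6(a), one good ladder suffices. The failure probability is at most $P^{-102}+\Lambda^{24}/d+O(n^{-2})\le P^{-101}$.

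**Part (b): primary queries.** The cell of $t$ is $\lfloor t/\ell\rfloor\bmod P$. For each $t\in\mathcal T$, query $x\cup X(t)\cup Z$ for every combination $Z$ of each ladder that Lemma 8 assigns to its cell. This uses $Hk^{O(1)}$ queries.

**Levels.** Put $\eta=s^{-1/4}$. Call a node $u$ **pinned** by $F$ if $\mathbb E\,\theta_F(S,u)^2>\eta^2$, where $S$ is random as in Lemma 9(a). Let $F_0=R$. Let $F_{i+1}$ consist of the members of $F_i$ that have more than $\eta d$ nodes outside $W$ pinned by $F_i$. Counting incidences gives
$$|F_{i+1}|\,\eta d\le\frac{2|F_i|\ln(d+1)}{\beta\eta^2}\cdot\frac ds.$$
Since $s\ge P^{100}$, this implies $|F_{i+1}|\le|F_i|/2$. There are thus $O(\Lambda)$ nonempty levels, and they do not depend on the random choices.

**Repair queries.** Draw $\lceil P/\Lambda^8\rceil$ independent jumps. For each jump and each level $F_i$, apply Lemma 9(b) within every $V_c$, $1\le c\le h$. Use the subset $x\cap V_c$, the common signs $\varepsilon$, and $T=\{u\in U:\ell w_u\ge c\}$. Let $x'$ be the union of the resulting subsets.

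A **block** is an interval $[\tau,\tau+h)$ with $\tau$ a multiple of $h$. For each $x'$ above and each block intersecting $\mathcal T$, query all sets $x'\cup X(t')\cup Z$. Here $t'$ is a multiple of $g$ within $3\ell$ of $\tau+\ell j_0$, and $Z$ is a combination of any of the $m$ ladders. The number of these queries per block is
$$O\big(\Lambda\cdot(P/\Lambda^8)\cdot(\ell/g)\cdot m\cdot kg\big)=O(h),$$
so there are $O(H)$ in total.

**Correctness.** Let $e\in F_i\setminus F_{i+1}$. For each $c$, the definition of the levels gives $\sum_{u\in e\setminus W}\mathbb E\,\theta_{F_i}(V_c,u)\le2\eta d$. Given the roles, each node belongs to $U$ with probability at most $\Lambda^{12}/d$, and the ladders and jumps are independent of $(x,\varepsilon)$. Take a union bound over the jumps and the sets $V_c$. Except with probability $2Ph\Lambda^{12}\eta\le P^4\eta$, every jump satisfies, at level $i$,
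$$|x'\cap e|=|x\cap e|+\ell\sum_{u\in U\cap e}\varepsilon_uw_u.\tag{3}$$
By (1), with high probability every cell $j$ whose ladders are all bad for $e$ has a jump with $j_0+\sum_{u\in U\cap e}\varepsilon_uw_u=j$.

Now take $y\in J_\sigma$ and $t$ as in (2), and let $j$ be the cell of $t$. If this cell has a good ladder, a primary query has score $y$. Otherwise take a jump for $j$, and put $t^*=t-\ell(j-j_0)$. The repair queries for the block of $t$ use every multiple $t'$ of $g$ within $2\ell$ of $t^*$. For these $t'$, (3) and (ii) give
$$\Big|\big(|x'\cap e|+S(t')\big)-\big(|x\cap e|+S(t)\big)-(t'-t^*)\Big|\le\ell.$$
Hence $|x'\cap e|+S(t')$ passes from below $y$ to above $y$, in steps of at most $2g$. A combination of a central ladder supplies the remainder.

The total failure probability is at most $P^4s^{-1/4}+\Lambda^{24}/d+O(n^{-2})\le s^{-1/5}$. ■

### 4.5 Iterating the Construction

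Failures may concentrate in one part of the graph, where Lemma 10(b) does not apply. Different segments usually fail in different parts, so they can share queries.

**Lemma 11** *Let $W_\sigma\subseteq V$ be independent random sets, one for each segment, with $\Pr(u\in W_\sigma)\le\Lambda^{-9}$ for every node $u$. With high probability, there is a set of $O(d)$ queries that handles $e$ on $J_\sigma$ whenever $|e\setminus W_\sigma|<d/\Lambda^3$.*

**Proof:** Divide the segments into groups of $\Gamma=\Lambda^3$ consecutive segments, with the last group possibly smaller. Call $\sigma'$ a **rival** for $e$ if $|e\cap W_{\sigma'}|>d/\Gamma^2$. This has probability at most $1/\Gamma$, independently over $\sigma'$. A given group has $\Lambda$ rivals for $e$ with probability at most $1/\Lambda!$. With high probability this happens for no neighborhood and no group. Fix such sets $W_\sigma$.

Draw a query for a group as follows. Select each of its segments independently with probability $1/\Lambda$. For a node $u$, let $\sigma(u)$ be a selected index with $u\in W_{\sigma(u)}$, or the first index of the group if there is none. Choose $\phi$ uniformly in $[-5H,6H]$. Include each $u$ independently with probability $(\sigma(u)H+\phi)/d\in[0,2/3]$.

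Suppose that $|e\setminus W_\sigma|<d/\Gamma$ and $y\in J_\sigma$. With probability $\Omega(1/\Lambda)$, we select $\sigma$ and no other rival for $e$. Then $\sigma(u)=\sigma$ for all but $2d/\Gamma$ nodes of $e$. Given $\phi$, the mean score is therefore within $3H$ of $\sigma H+\phi$.

Couple all values of $\phi$ by giving each node one uniform random number. As $\phi$ increases, the score rises in unit steps. With high probability it starts below $y$ and reaches $y$ before $\phi=5H$. Each absent node enters at conditional rate at most $3/d$. So, with probability at least $1/2$, the score stays at $y$ for an interval of length $1/6$.

The query thus has score $y$ with probability $\Omega(1/(\Lambda H))$. By a union bound, $\Lambda^3H$ independent queries suffice for the group. There are $O(d/(\Lambda^3H))$ groups. ■

**Proof of Theorem 5:** Run the following process independently for each segment. Apply Lemma 10(a), and let $R_0$ be the family of neighborhoods that remain unhandled. We maintain
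$$\Pr(e\in R_i)\le\delta_i,\qquad\text{where }\delta_0=P^{-101}\text{ and }\delta_{i+1}=\delta_i^{7/6}.$$

At stage $i$, put $s=1/(\Lambda^9\delta_i)$. Let $W$ consist of the nodes lying in more than $d/s$ members of $R_i$. Markov's inequality gives $\Pr(u\in W)\le\Lambda^{-9}$. Set aside the members with fewer than $d/\Lambda^3$ nodes outside $W$. With high probability, Lemma 11 handles these members, over all segments, with $O(d)$ queries.

If $s>d$, every member of $R_i$ lies inside $W$, and the process ends. Otherwise apply Lemma 10(b) to the remaining members with fresh randomness, and let $R_{i+1}$ consist of its failures. Since $s\ge\max\{P^{100},\delta_i^{-5/6}\}$, we obtain $\Pr(e\in R_{i+1})\le\delta_is^{-1/5}\le\delta_{i+1}$.

The process ends after $O(\log\log d)=O(k)$ stages. With positive probability, all applications of Lemma 11 succeed. Then $dk^{O(1)}$ queries give every neighborhood all scores in $[d/\Lambda,d/2]$.

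By the proof of Lemma 1, each smaller score has mass $\Omega(\Lambda/d)$ under the uniform distribution on $[0,8/\Lambda]$. Lemma 2(b) supplies these scores with $O(d)$ queries. Complementing all queries supplies the scores above $d/2$. ■

## 5. Querying Under the Adaptive Mode: Optimal Bounds for Threshold Functions

In this section $G$ is arbitrary, and the notation of Section 4 is no longer in force.

**Theorem 12** *All thresholds of a graph with degeneracy $a\ge1$ can be inferred with $O(a\log(2\Delta/a))$ adaptive queries, generated in expected polynomial time.*

If $O(nt^{1-\gamma})$ nodes have degree at least $t$ for every $t\ge1$, then $a=O(n^{1/\gamma})$. This gives the bound for scale-free graphs in Section 1.3.

### 5.1 Meeting Exact Targets

The first lemma is an efficient form of Ball's partition lemma.

**Lemma 13** *Let $c(x,y)\ge0$ for distinct elements of a finite set $X$, with $\sum_yc(x,y)\le w$ for all $x$, where $w\ge1$. In polynomial time, we can color $X$ with $\lceil24w\rceil$ colors so that, for each $x$, the sum over $y$ of its own color is at most $1/4$.*

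**Proof:** Solve $\pi_y=1+\sum_x\pi_xc(x,y)/(2w)$. The geometric series for the solution shows that $\pi_y\ge1$ and $\sum_y\pi_y\le2|X|$. Give the pair $\{x,y\}$ weight $\pi_xc(x,y)+\pi_yc(y,x)$. The total weight at $x$ is at most $3w\pi_x$.

Whenever the monochromatic weight at some $x$ exceeds $\pi_x/4$, move $x$ to a color where it is at most $\pi_x/8$. Each move reduces the total monochromatic weight by at least $1/8$, so there are $O(w|X|)$ moves. ■

Put $b=a+1$. The **depth** of a score $j$ on a set $e$ is $1+\min\{j,|e|-j\}$.

**Lemma 14**

*(a) Any family of demands with load $\lambda\ge1$ is met by $O(\lambda)$ queries.*

*(b) Suppose that some nodes $v$ with $|N[v]|\ge3b$ each request one score of depth greater than $J>0$. Then $O(b+b^2/J)$ queries meet all the requests.*

**Proof:** Choose one target score for each demand. By complementing queries, at a cost of a factor of two, we may assume that each target is at most half the size of its set.

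(a) Ignore empty sets, and apply Lemma 13 with $c(e,e')=|e\cap e'|/|e|$. Within a color, at least three quarters of each set belongs to no other set. One query on these private nodes meets all targets of that color.

(b) Fix a degeneracy ordering. Let $A_v$ be the set of earlier neighbors of $v$, and let $B_v=N[v]\setminus A_v$. Then $|B_v|\le b$, and each node lies in at most $a$ sets $A_v$. Apply Lemma 13 to the requesting nodes with
$$c(v,v')=\frac{|A_v\cap A_{v'}|}{|A_v|}+\frac{|B_v\cap A_{v'}|}J.$$
The row sums are at most $b+b^2/J$.

Fix a color. Let $C_v$ be the part of $A_v$ lying in no other $A_{v'}$ of that color. Then $|C_v|\ge\frac34|A_v|\ge|N[v]|/2$. Start with the empty query and process the nodes of this color from last to first.

When $v$ is reached, no node of $A_v$ is active, and at most $J/4$ nodes of $B_v$ are active. Its score is therefore at most its target. Activate enough nodes of $C_v$ to reach the target. No previously processed node $v'$ is affected, since $C_v$ is disjoint from $A_{v'}$ and precedes $B_{v'}$. ■

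### 5.2 Meeting Demands of Large Mass

The next lemma replaces the factor $\log d$ in Lemma 2(b) by $\log(2+d/K)$.

**Lemma 15** *A family of demands with load at most $d$ and masses at least $1/K$ is met by $O(K\log(2+d/K))$ queries.*

**Proof:** By Lemmas 2(b) and 14(a), we may assume that $d$ is large and $d^{0.99}<K<d$.

Demands with $|I|\ge d^{0.02}$ are met by $O(K)$ queries, using Lemma 2(b) with the uniform distribution. So are demands containing a score of depth at most $d^{0.95}$, using Lemma 2(c) with $q=\emptyset$ and $q=V$. Remove both kinds.

**Bundles.** Put $\rho=d^{0.2}$ and $M=\lceil d^{0.3}\rceil$. Call $(e,I)$ and $(e',I')$ **close** if $|e\triangle e'|\le2\rho$ and $|\min I-\min I'|\le3\rho$. While some remaining demand $(e_0,I_0)$ is close to at least $M$ remaining demands, counting itself, remove $M$ of them as a bundle.

Represent the bundle by the set $e^*$ of nodes lying in at least half of its sets. Counting disagreements gives $|e^*\triangle e_0|\le4\rho$. Give $e^*$ the target $\min\{\min I_0,|e^*|\}$.

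The representatives have load at most $2d/M$, so Lemma 14(a) meets them with $O(d/M)$ queries. For each bundled demand, one of these queries scores within $13\rho$ of its interval. Lemma 2(c) then meets all bundled demands with $O((d/M)\rho\log^2d)=O(K)$ queries.

**Sampling.** Consider two remaining demands that are not close. Let $A,A'$ be the events that a random query of density $p$ meets them. We claim that
$$\Pr(A\cap A')\le O(d^{-0.03})\big(\Pr(A)+\Pr(A')\big)+d^{-5}.\tag{4}$$

If $\min\{p,1-p\}<d^{-0.1}$, then $\Pr(A)\le d^{-5}$, since the remaining scores have depth above $d^{0.95}$. If $|e\triangle e'|\le2\rho$, the two events are disjoint. Otherwise, say $|e'\setminus e|>\rho$. Given all other states, each score on $e'\setminus e$ has probability $O((\rho p(1-p))^{-1/2})=O(d^{-0.05})$. Since $|I'|<d^{0.02}$, this proves (4).

Put $\kappa=\lceil5\log_2d\rceil$, and take a $T$-sample with $T=\lceil4K(1+\ln(2d/K))\rceil$. Consider $\kappa$ remaining demands, no two of them close. By (4), Bonferroni's inequality and Lemma 2(a), the probabilities that the queries meet at least one of them sum to at least
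$$\frac\kappa2\Big(\frac TK-1\Big)-T\kappa^2d^{-5}\ge\kappa\ln\frac{2d}K.$$
All $\kappa$ demands are thus missed with probability at most $(K/2d)^\kappa$.

Fix a node $u$. The expected number of such ordered tuples that are missed, and whose sets all contain $u$, is at most $(K/2)^\kappa$. If $K+\kappa M$ missed demands contain $u$, choosing greedily gives at least $K^\kappa$ such tuples. That event therefore has probability at most $2^{-\kappa}\le d^{-5}$.

It shares variables with the corresponding events of at most $d^4$ other nodes. By the Local Lemma, some sample leaves missed demands of load below $K+\kappa M=O(K)$. Lemma 14(a) meets them. ■

### 5.3 The Inference Algorithm

**Proof of Theorem 12:** Call a score **open** for $v$ if the responses so far do not determine the response of $v$ to it. The open scores form an interval, and $\tau_v$ is known when this interval is empty.

Put $L=\lceil2\log_2(4d/b)\rceil$, so that $L\ge4$ and $2^L\ge4Ld/b$. Let $\nu$ be the average of the uniform distribution, $\nu_L$, and the reflection of $\nu_L$ about $1/2$. By Lemma 1, a score of depth $t$ on $N[v]$ has mass at least
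$$\max\Big\{\frac1{3(|N[v]|+1)},\ \frac1{30\max\{Lt,b\}}\Big\}.\tag{5}$$

**Phase 1.** At step $i=0,1,\dots$, every node has open mass at most $(3/4)^i$. Each node with open mass $\mu>(3/4)^{i+1}$ posts a demand. Its interval consists of the open scores that have open mass at most $3\mu/4$ strictly on each side. This interval has mass at least $\mu/2$, and meeting it leaves open mass at most $3\mu/4$.

Apply Lemma 15 with $K=\frac83(4/3)^i$. Stop when $(3/4)^i<1/(30b)$. The values of $K$ grow geometrically up to $O(b)$, so this phase uses $O(bL)$ queries.

**Phase 2.** By (5), nodes with $|N[v]|<3b$ now have no open score. Also, no node has an open score of depth at most $b/L$.

For each $i\ge0$ with $J=2^ib/L<b$, every node has fewer than $2^{i+1}$ open scores with depth in $(J,2J]$. Testing their median $i+1$ times closes them all. By Lemma 14(b), each simultaneous test costs $O(bL/2^i)$ queries. Summing over $i$ gives $O(bL)$.

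The remaining open scores have depth greater than $b$. By (5), each node has at most $d/b$ of them. A further $O(L)$ median tests, costing $O(b)$ queries each, close them. The total is $O(bL)=O(a\log(2\Delta/a))$. ■

## 6. Directions for Future Work

The main open question is whether $O(\Delta)$ batch queries always suffice. Theorem 5 relies on near regularity in property (ii), where one chain must advance all scores at the same rate. Removing this assumption, or replacing $n$ by $\Delta$ in the bound, would be a step toward the answer. The matchings in Lemma 9 have exponential size, so it also remains open whether nearly linear complete query sets can be constructed efficiently.
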